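# Recovery Thresholds for the Penalty Exponent in Network Induced Correlation Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The NICE procedure looks for latent communities among $p$ variables by maximizing a sum of block weights, each divided by the number of edges in the block to the power $\lambda$. The default is $\lambda=1/2$. We ask which exponent lets the exact maximizer find the weakest communities.

We answer this for Gaussian data with sample correlations as weights, when equicorrelated communities of size $k$ lie among a majority of independent variables. The sample size is $n\asymp p^a$, and $k$ is a power of $p$ below an explicit bound. The default needs correlations of order $\sqrt{k/n}$, which is more than entrywise thresholding needs. The unique best exponent is $1/2-\min(a,1)/4$. For $a\ge1$ it attains the information-theoretic order $\sqrt{\log p/(nk)}$. We also show that, for rational exponents in $(0,1]$ and arbitrary correlation matrices, the objective is NP-hard to optimize below $\log_32$ and can be optimized to any accuracy in polynomial time above it.

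*Keywords*: cavity method, community, exact recovery, large correlation matrix, parsimony, tuning parameter.

## 1 Introduction

We study the sample correlation matrix $\widehat{\mathbf R}$ of $p$ variables, some of which form correlated communities while the others are unrelated singletons. Entrywise thresholding finds the communities once their correlations are well above $\sqrt{\log p/n}$ (Bickel and Levina, 2008). Network methods aim to go below this level by pooling the edges of a community.

Chen et al. (2016) propose such a method, called NICE. Its first step maximizes

$$F(\mathcal P)=\sum_{S\in\mathcal P,\ |S|\ge2}\binom{|S|}{2}^{-\lambda}\sum_{i<j\in S}w_{ij}\tag{1}$$

over all partitions $\mathcal P$ of the variables, where the weights $w_{ij}$ are derived from $\widehat{\mathbf R}$. They take $\lambda=1/2$ by default and state without proof that the problem is NP-hard. Their theorems concern the later thresholding step. Wu et al. (2022) use a related penalized density to extract brain subnetworks. We know of no recovery threshold for (1) at any exponent.

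The closest statistical results concern other criteria. Bunea et al. (2020) show that the minimax separation for clustering variables into groups of equal size $k$ is $\sqrt{\log p/(nk)}\vee(\log p/n)$. Their guarantees for unequal groups depend on the smallest group, and do not improve on $\sqrt{\log p/n}$ when singletons are present. Even et al. (2024) analyze exact $K$-means for a known number of balanced clusters. Hajek et al. (2017) treat one community of known size with independent edges. On the computational side, NP-hardness is known for the related penalty $|S|$ (Darlay et al., 2012; Bazgan et al., 2022).

Objective (1) is given neither the number of communities nor their sizes, and it has no threshold below which noise is ignored. The singletons therefore form spurious blocks, which compete for the members of the true communities. This competition determines the right exponent. We make three contributions for Gaussian data with equicorrelated communities and weights $w_{ij}=\widehat R_{ij}$.

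i) For $0<\lambda<1/2$ we identify the recovery threshold

$$\tau_\lambda(k)=k^{2\lambda-1}\sqrt{\frac{\log p}{n}}\ \max\left\{1,\ \frac{p^{1-2\lambda}}{\sqrt{\min(n,p)}}\right\}.\tag{2}$$

Sufficiency holds for any number of unequal communities, provided each has $k\tau_\lambda(k)\to0$. Necessity holds when $n$ and $k$ are powers of $p$ with $k\ll\min(n,p)$, the correlation is at most $1/2$, and at least half of the variables are singletons.

ii) In the setting of this necessity statement, the threshold at the default exponent is $\sqrt{k/n}$. Larger communities are thus harder for the default to find.

iii) We show that the worst-case complexity of (1) changes at $\lambda=\log_32\approx0.631$. This result does not use the statistical model.

Section 2 describes the model and the idea of the proof. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their limits. Proofs are in the Appendix.

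## 2 Methods

### 2.1 The mixture model and the objective

Let $V=\{1,\dots,p\}$ be the disjoint union of a set $V_0$ of singletons and communities $V_1,\dots,V_K$ of sizes $k_c\ge2$. Distinct variables in $V_c$ have correlation $\rho_c\in(0,1)$, and all other pairs are uncorrelated. Call this correlation matrix $\mathbf R$.

The Pearson matrix of $n+1$ independent Gaussian observations can be written as $\widehat R_{ij}=\langle u_i,u_j\rangle$, where $u_i=x_i/\|x_i\|$ and

$$x_i=e_i\quad(i\in V_0),\qquad x_i=\sqrt{\rho_c}\,f_c+\sqrt{1-\rho_c}\,e_i\quad(i\in V_c).$$

Here all $e_i$ and $f_c$ are independent $N(0,I_n)$ vectors.

Put $g(m)=\binom m2^\lambda$ for $m\ge2$ and $g(1)=1$. Define

$$s(S)=\sum_{i\in S}u_i,\qquad w(S)=\sum_{i<j\in S}\widehat R_{ij}=\frac{\|s(S)\|^2-|S|}2,\qquad v(S)=\frac{w(S)}{g(|S|)},$$

with $v(\emptyset)=0$. Then $F(\mathcal P)=\sum_{S\in\mathcal P}v(S)$.

Let $\mathrm{OPT}(U)$ be the maximum of $F$ over partitions of $U$. One-point blocks have value zero, so this is also the maximum over *packings*, meaning families of disjoint nonempty subsets of $U$. In particular, $\mathrm{OPT}$ is nonnegative and monotone in $U$.

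We say that the objective *recovers* the communities if, with probability tending to one, every maximizer has all of $V_1,\dots,V_K$ as blocks. It *fails* if, with probability tending to one, no maximizer does.

### 2.2 Competition between communities and noise

A heuristic comparison explains (2). A community earns about $\rho k^{1-2\lambda}$ per node. Spurious pairs earn about $\sqrt{\log p/n}$ per node. Spurious blocks of size comparable to $p$ earn about $p^{1-2\lambda}/\sqrt{n\min(n,p)}$ per node. Lowering $\lambda$ therefore helps the community until these giant blocks take over.

A union bound over partitions controls the total spurious value, but this total can far exceed the value of a community. We need to bound the *increase* in the spurious value when a few community nodes join in.

The idea of studying such increments comes from the cavity method for spin glasses (Mézard et al., 1987). We first bound the increment for additional singletons by exchangeability. We then use convexity to dominate each community node by several independent singletons.

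## 3 Theoretical Results

Write

$$L=\log p,\qquad\gamma=1-2\lambda,\qquad M=\frac{p^\gamma}{\sqrt{\min(n,p)}},\qquad\nu=\sqrt{L/n}\,\max(1,M),$$

so that $\tau_\lambda(k)=\nu k^{-\gamma}$. For $m\le3p$ put

$$L_m=\log(3ep/m),\qquad B_m=\sqrt m+m\sqrt{L_m/n},\qquad\epsilon_m=B_m\sqrt{L_m/n}.$$

Give each singleton the mass $t_i=1$, and each $i\in V_c$ the mass $t_i=t_c=\lceil16(1+\rho_ck_c)\rceil$. Let $t(S)=\sum_{i\in S}t_i$.

The error matrix is $H=\widehat{\mathbf R}-\mathbf R$. We write $H(S)=\sum_{i<j\in S}H_{ij}$ and $N(S)=H(S)/g(|S|)$.

### 3.1 Conditions

Condition 3.1 is assumed in all probabilistic statements.

**Condition 3.1.** The model is that of Section 2.1, $\lambda$ is fixed, $p\to\infty$, and $L=o(n)$. All other model parameters may vary with $p$.

**Condition 3.2.** $\max_ck_c\,\tau_\lambda(k_c)\to0$.

When $\lambda=1/4$ and $n\ge p$, Condition 3.2 says only that $\max_ck_c\log p=o(n)$. The next condition is used for the negative results.

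**Condition 3.3.** We have $|V_0|\ge p/2$. The size $k=k_1$ and correlation $\rho=\rho_1$ of the first community satisfy $\log k\asymp L$, $k=o(p)$, $kL\le n$ and $\rho\le1/2$.

The constants in $C$, $\lesssim$ and $\asymp$ may depend on $\lambda$ and on the constants in Condition 3.3.

### 3.2 Tail probability bounds

**Lemma 3.1.** With probability tending to one, the following hold.

(a) For every vector $z$ with $m$ nonzero entries, $|z^\top Hz|\lesssim\epsilon_m\sum_it_iz_i^2$.

(b) $\max_{i,j}|H_{ij}|\lesssim\sqrt{L/n}$.

(c) For every community with $k_cL\le n$ and every $i\in V$,

$$\Big|\sum_{j\in V_c}H_{ij}\Big|\lesssim t_c\sqrt{k_cL/n},\qquad|H(V_c)|\lesssim t_ck_c\sqrt{(k_c+L)/n}.$$

Part (a) remains true if $2p$ further singletons are added.

Let $y_1,\dots,y_{2p}$ be independent $N(0,I_n/(4n))$ vectors, independent of the data. Their directions define additional singletons. Let $Y_r$ be the set of the first $r$ of them.

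**Lemma 3.2.** Let $0<\lambda<1/2$ and $\omega\to\infty$. With probability tending to one,

$$\mathrm{OPT}(V_0\cup Y_r)\le\mathrm{OPT}(V_0)+\omega\nu r\qquad\text{for all }r\le p.$$

**Lemma 3.3.** Let $0<\lambda<1/2$ and $\omega\to\infty$. With probability tending to one, for every $J\subseteq V\setminus V_0$ and every packing $\mathcal Q$ of $V_0\cup J$,

$$\sum_{S\in\mathcal Q}N(S)\le\mathrm{OPT}(V_0)+C\omega\nu\,t(J).$$

### 3.3 Selection consistency and its failure

**Theorem 1 (Recovery).** Let $0<\lambda<1/2$, and suppose Condition 3.2 holds. If $\min_c\rho_c/\tau_\lambda(k_c)\to\infty$, then the objective recovers the communities. Moreover, with probability tending to one, they are the $K$ blocks with the largest value per node.

**Theorem 2 (Failure).** Let $0<\lambda<1/2$, and suppose Condition 3.3 holds. Suppose also that $M$ is bounded or $M/\sqrt L\to\infty$, which is automatic when $n\asymp p^a$. If $\rho/\tau_\lambda(k)\to0$, then the objective fails.

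The threshold jumps at the default exponent.

**Theorem 3 (The default exponent).** Let $\lambda=1/2$.

(i) If $\min_c\rho_c\sqrt{n/(k_c+L)}\to\infty$, then the objective recovers the communities.

(ii) If Condition 3.3 holds and $\rho\sqrt{n/k}\to0$, then the objective fails.

### 3.4 Large exponents and computation

**Theorem 4.** Let the weights be the entries of an arbitrary correlation matrix.

(i) If $1/2<\lambda\le1$, every block of positive weight in a maximizer has size bounded in terms of $\lambda$ alone. If $\lambda\ge\log_32$, the bound is three.

(ii) Fix a rational $\lambda\in(0,1]$. Consider the task of finding a partition within $\varepsilon$ of the optimum, given rational weights and a rational $\varepsilon>0$ in binary. This task is solvable in polynomial time if $\lambda>\log_32$, and is NP-hard if $\lambda<\log_32$.

### 3.5 The best exponent

**Corollary 1.** Suppose $n\asymp p^a$ and $|V_0|\ge p/2$, and that all communities have size $k\asymp p^b$ and correlation $\rho\le1/2$. Put $a'=\min(a,1)$, assume $0<b<a'/(2-a')$, and define

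$$\lambda^*=\frac12-\frac{a'}4,\qquad\tau^*=k^{-a'/2}\sqrt{\frac{\log p}n}.$$

The exponent $\lambda^*$ recovers the communities if $\rho/\tau^*\to\infty$ and fails if $\rho/\tau^*\to0$. For every other fixed $\lambda\in(0,1]$, there is a $\delta>0$ such that the objective fails whenever $\rho\le p^\delta\tau^*$.

For $a\ge1$ the corollary covers every $b\in(0,1)$ and gives $\tau^*=\sqrt{\log p/(nk)}$. No method improves on this order, by the standard Fano argument (compare Amini and Wainwright, 2009). Indeed, reveal all but one member of a community. At least $p/2$ candidates remain. Each gives a law whose Kullback–Leibler divergence from the law with no further member is at most $-\frac12\log(1-k\rho^2)$ per observation. The total is $o(\log p)$ when $\rho=o(\tau^*)$.

For $a<1$, Corollary 1 shows that no fixed exponent attains this order. A combination of two exponents does.

**Corollary 2.** For $m\ge2$, replace $g(m)$ by

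$$g_*(m)=\max\left\{\binom m2^{1/4},\ \binom m2^{1/2}\sqrt{\frac{\log p}n}\right\}.$$

If $\max_ck_cL/n\to0$ and $\min_c\rho_c\sqrt{nk_c/L}\to\infty$, then the modified objective recovers the communities.

## 4 Examples

In the two settings below, each threshold is $p^{-r}$ up to a logarithmic factor. The table lists $r$, so larger is better. Both directions of the theorems apply to every listed exponent. The last column gives the entrywise level $\sqrt{\log p/n}$ for comparison.

| Setting | $\lambda=1/4$ | $\lambda=5/16$ | $\lambda=3/8$ | $\lambda=1/2$ | Entrywise |
|---|---|---|---|---|---|
| $n\asymp p$, $k\asymp p^{1/2}$ | **3/4** | 11/16 | 5/8 | 1/4 | 1/2 |
| $n\asymp p^{3/4}$, $k\asymp p^{1/4}$ | 3/8 | **15/32** | 7/16 | 1/4 | 3/8 |

Chen et al. (2016) analyze proteomics data with 288 subjects and 184 variables, and expression data with 110 subjects and 1924 variables. Substituting $a=\log n/\log p$ gives $\lambda^*=0.25$ and $\lambda^*\approx0.34$, respectively. These values only evaluate the asymptotic formula. We have not reanalyzed the data.

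## 5 Discussion and Conclusion

In the regime of Corollary 1, objective (1) can pool the edges of a community, but not at its default exponent. At $\lambda=1/2$, cutting a community in half costs only $O(\rho)$ in total, so noise easily pays for the cut. A smaller exponent protects the community, and $\lambda^*$ is the smallest exponent at which giant spurious blocks do not take over.

The results concern the exact maximizer, whereas the NICE algorithm uses a spectral heuristic. They use untransformed correlations, and do not cover the Fisher or posterior-probability weights that Chen et al. suggest. The thresholds are determined up to constants only. For $\lambda<1/2$, we do not know whether (2) remains sufficient when Condition 3.2 fails.

## A Appendix

We abbreviate "with probability tending to one" to w.h.p.

We use Gaussian concentration in the following form. An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$, so its mean is within $\ell$ of any median. It exceeds its mean by $\ell\sqrt{2y}$ with probability at most $e^{-y}$.

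### A.1 Three properties of the penalty

Let $0<\lambda<1/2$.

**(G1)** The function $g$ is nondecreasing, and $1-g(m)/g(m')\le2(m'-m)/m'$ for $m\le m'$.

This follows from $g(m')/g(m)\le(m'/m)^2$.

**(G2)** For $m\le3p$, we have $\epsilon_m\lesssim B_m\sqrt{L/n}\lesssim\nu g(m)$.

Indeed, $L_m\lesssim L$, $g(m)\asymp m^{1-\gamma}$, and $m^\gamma\sqrt{L_m}\lesssim p^\gamma$.

**(G3)** There is a $\kappa>0$ such that, for $k=k_c$, $1\le j\le\min(k,m)$ and $d=k+m-2j$,

$$\frac{j-1}{g(m)}\le\frac{k-1}{g(k)}\big(1-\kappa\min\{1,d/k\}\big).$$

The case $j=1$ is trivial. For $j\ge2$, the quotient of $(j-1)/g(m)$ by $(k-1)/g(k)$ is at most $(j/k)^{1-2\lambda}(j/m)^{2\lambda}$. One of $k-j$ and $m-j$ is at least $d/2$. Hence one of $j/k$ and $j/m$ is at most $1-\frac13\min\{1,d/k\}$. We may take $\kappa=\frac13\min\{2\lambda,1-2\lambda\}$.

### A.2 Proof of Lemma 3.1

Let $\widehat\Sigma_{ij}=\langle x_i,x_j\rangle/n$. For a fixed set of size $m$, with probability at least $1-2e^{-y}$, every $z$ supported on that set satisfies

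$$|z^\top(\widehat\Sigma-\mathbf R)z|\lesssim\left(\sqrt{\frac{m+y}n}+\frac{m+y}n\right)z^\top\mathbf Rz\tag{3}$$

(Vershynin, 2018, Theorem 4.6.1). Take $y=2mL_m$. Among $3p$ variables there are at most $e^{mL_m}$ sets of size $m$, and $mL_m\ge\max(m,L)$. Thus (3) holds w.h.p. for all sets.

The cases $m\le2$ give (b). They also show that $D=\mathrm{diag}(\widehat\Sigma_{ii}^{-1/2})$ satisfies $\|D-I\|\lesssim\sqrt{L/n}$. Now

$$z^\top Hz=(Dz)^\top(\widehat\Sigma-\mathbf R)(Dz)+(Dz-z)^\top\mathbf R(Dz+z).$$

Since $\mathbf R\preceq\mathrm{diag}(t_i)$, Cauchy–Schwarz gives (a).

The same argument with $y=2L$ shows that a fixed set $S$ with $|S|\le n$ satisfies

$$\|H_S\|\lesssim\max_{i\in S}t_i\,\sqrt{(|S|+L)/n}\tag{4}$$

outside an event of probability $2p^{-2}$, on the event above for $D$. Here $H_S$ is the principal submatrix on $S$. This gives the second bound in (c).

For the first bound in (c), write for $j\ne i$

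$$H_{ij}=(\widehat\Sigma_{ij}-R_{ij})+(D_{ii}D_{jj}-1)\widehat\Sigma_{ij},$$

and sum over $j\in V_c\setminus\{i\}$. The first terms give the error of a sample covariance between variables of variances $1$ and at most $k_ct_c$. By Bernstein's inequality, this is $O(\sqrt{k_ct_cL/n})$ w.h.p. for all $i$ and $c$. The second terms sum to at most

$$C\sqrt{L/n}\,\big(\rho_ck_c+k_c\sqrt{L/n}\big)\lesssim t_c\sqrt{k_cL/n}.\qquad\blacksquare$$

Part (a) and (G2) give a bound that we use repeatedly:

$$|N(S)|\lesssim\nu\,t(S)\qquad\text{for all }S.\tag{5}$$

### A.3 Proof of Lemma 3.2

Fix a power of two $r\le2p$, and put $U=V_0\cup Y_r$. The unit vectors indexed by $U$ are independent and identically distributed. We may therefore generate them first, choose an optimal partition $\mathcal P$ of them, and only then choose uniformly which $r$ of them form $Y_r$. We work on the event that Lemma 3.1(a) holds on $U$, which does not depend on this last choice.

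For $i\in S\in\mathcal P$ put $d_i=g(|S|)^{-1}\sum_{j\in S\setminus\{i\}}\widehat R_{ij}$. Since $\|H_S\|\lesssim\epsilon_{|S|}$,

$$\sum_{i\in S}d_i^2=\frac{\|H_S\mathbf 1\|^2}{g(|S|)^2}\lesssim\nu^2|S|.$$

Hence, over the choice of $Y_r$, the sum $\sum_{i\in Y_r}d_i$ has mean $O(\nu r)$ and variance $O(\nu^2r)$.

Each block satisfies

$$v(S)=\frac{w(S\setminus Y_r)}{g(|S|)}+\sum_{i\in S\cap Y_r}d_i-\frac{w(S\cap Y_r)}{g(|S|)}.$$

The first term is at most $v(S\setminus Y_r)^+$. The last is $O(\nu|S\cap Y_r|)$ by (5). Summing over blocks gives

$$\mathrm{OPT}(U)\le\mathrm{OPT}(V_0)+\sum_{i\in Y_r}d_i+C\nu r.$$

By Chebyshev's inequality, the probability that our event holds and the increment exceeds $\omega\nu r/2$ is $O(\omega^{-2}r^{-1})$. These bounds sum to $o(1)$ over powers of two. All the events we assumed follow from the single event of Lemma 3.1(a) on $V_0\cup Y_{2p}$. Monotonicity of $\mathrm{OPT}$ handles the remaining values of $r$. $\blacksquare$

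### A.4 Proof of Lemma 3.3

The case $J=\emptyset$ is trivial. If $t(J)>p$, the claim follows from (5). Assume from now on that $0<t(J)\le p$, and write $S_0=S\cap V_0$.

For $\xi=(\xi_i)_{i\in J}$ with $\xi_i\in\mathbb R^n$, define

$$\Psi_J(\xi)=\max_{\mathcal Q}\sum_{S\in\mathcal Q}\frac{w(S_0)+\sum_{i\in S\cap J}\langle\xi_i,s(S_0)\rangle^+}{g(t(S))},$$

where $\mathcal Q$ ranges over packings of $V_0\cup J$. This function is convex, and it depends on the data only through the singletons.

*Step 1: reduction to $\Psi_J$.* By (G1) and (5),

$$\left|N(S)-\frac{H(S)}{g(t(S))}\right|\le|N(S)|\,\frac{2(t(S)-|S|)}{t(S)}\lesssim\nu\,t(S\cap J).$$

Also,

$$H(S)=w(S_0)+\sum_{i\in S\cap J}\langle u_i,s(S_0)\rangle+H(S\cap J),$$

and $|H(S\cap J)|/g(t(S))\lesssim\nu\,t(S\cap J)$.

Put $X_i=2x_i/\sqrt n$. W.h.p. all $\|x_i\|\ge\sqrt n/2$, and then $\langle u_i,s\rangle\le\langle X_i,s\rangle^+$ for every $s$. Consequently, w.h.p., for all $J$ and $\mathcal Q$,

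$$\sum_{S\in\mathcal Q}N(S)\le\Psi_J(X)+C\nu\,t(J).\tag{6}$$

*Step 2: independent inputs.* Allocate $t_i$ of the vectors $y_1,\dots,y_{t(J)}$ to each $i\in J$, using each vector once. Let $Z_i$ be the sum of the vectors allocated to $i$.

Let $\mathcal G$ be the event that the conclusion of Lemma 3.2 holds, Lemma 3.1(a) holds on $V_0\cup Y_{2p}$, and all $\|y_r\|\le1$. This event does not depend on $J$, and its probability tends to one.

On $\mathcal G$, consider a block $S$ with positive numerator in $\Psi_J(Z)$. Let $Y_S$ consist of those additional singletons allocated to $S\cap J$ whose inner product with $s(S_0)$ is positive. Normalizing these vectors increases their inner products, so the numerator is at most $w(S_0\cup Y_S)-w(Y_S)$.

Since $|S_0\cup Y_S|\le t(S)$, the block contributes at most $v(S_0\cup Y_S)+C\nu|Y_S|$. The sets $S_0\cup Y_S$ are disjoint. Therefore, on $\mathcal G$,

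$$\Psi_J(Z)\le\mathrm{OPT}(V_0\cup Y_{t(J)})+C\nu\,t(J)\le\mathrm{OPT}(V_0)+C\omega\nu\,t(J).\tag{7}$$

*Step 3: comparison and concentration.* W.h.p. the singleton data are such that $\mathcal G$ has conditional probability at least $1/2$. Condition on such data. Then Lemma 3.1(a) holds on $V_0$, so

$$\|s(S_0)\|^2\le m(1+C\epsilon_m)\lesssim B_m^2\qquad\text{when }|S_0|=m.$$

Let $\Lambda$ be the maximum of $\|s(S_0)\|/g(|S_0|)$ over nonempty $S_0\subseteq V_0$, with $\Lambda=0$ if $V_0$ is empty. By (G2), $\Lambda\sqrt{L/n}\lesssim\nu$. Moreover,

$$|\Psi_J(\xi)-\Psi_J(\xi')|\le\Lambda\sum_i\|\xi_i-\xi_i'\|\le\Lambda\sqrt{t(J)}\,\Big(\sum_i\|\xi_i-\xi'_i\|^2/t_i\Big)^{1/2}.$$

In each of the $n$ independent coordinates, $X$ has covariance $4\mathbf R_J/n$ and $Z$ has covariance $\mathrm{diag}(t_i)/(4n)$. The second matrix dominates the first, by the definition of $t_i$.

It follows that $Z$ has the law of $X$ plus independent centered noise, so Jensen's inequality gives $\mathrm E\Psi_J(X)\le\mathrm E\Psi_J(Z)$. It also follows that $\Psi_J(X)$ and $\Psi_J(Z)$ are both $\ell$-Lipschitz functions of standard Gaussian vectors, with $\ell=\Lambda\sqrt{t(J)/(4n)}$.

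The right side of (7) bounds a conditional median of $\Psi_J(Z)$. Hence, with conditional probability at least $1-p^{-2|J|}$,

$$\Psi_J(X)\le\mathrm{OPT}(V_0)+C\omega\nu\,t(J)+\ell\big(1+2\sqrt{|J|L}\big).$$

The last term is $O(\nu\,t(J))$. The failure probabilities sum over $J$ to at most $(1+p^{-2})^p-1\to0$. Combining this with (6) proves the lemma. $\blacksquare$

### A.5 Proof of Theorem 1

Let $a_c=\rho_c(k_c-1)/(2g(k_c))\asymp\rho_ck_c^\gamma$, and put $a_i=a_c$ for $i\in V_c$. The hypotheses give

$$\delta:=\max_c\frac{\nu t_c}{a_c}\lesssim\max_c\left\{\frac{\tau_\lambda(k_c)}{\rho_c}+k_c\tau_\lambda(k_c)\right\}\to0.$$

By (G2), they also give $\sqrt{k_cL/n}\lesssim\nu g(k_c)\to0$ uniformly in $c$. We work on the events of Lemmas 3.1 and 3.3, with $\omega=\delta^{-1/2}$.

Fix a partition $\mathcal P$. Call a block $S$ *anchored* at $c$ if $|S\triangle V_c|\le k_c/4$, and then write $d_c=|S\triangle V_c|$. Each community has at most one anchored block, and each block is anchored at no more than one community.

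Let $J$ consist of the community nodes that do not lie in a block anchored at their own community. Put

$$\mathcal D=\sum_{i\in J}a_i+\sum_{c\text{ anchored}}a_cd_c.$$

Then $\mathcal D=0$ exactly when every community is a block.

*The signal.* We have $F(\mathcal P)=\sum_{i\notin V_0}\pi_i+\sum_{S\in\mathcal P}N(S)$, where

$$\pi_i=\frac{\rho_c(|S\cap V_c|-1)}{2g(|S|)}\qquad\text{for }i\in S\cap V_c.$$

By (G3), $\pi_i\le a_i(1-\kappa/4)$ for $i\in J$. An anchored community has at least $3k_c/4$ nodes outside $J$, and each of them has $\pi_i\le a_c(1-\kappa d_c/k_c)$. Thus

$$\sum_{i\notin V_0}\pi_i\le\sum_ck_ca_c-\kappa\mathcal D/4.\tag{8}$$

*The noise.* Let $S$ be anchored at $c$ with $d_c\ge1$, and put $z=\mathbf 1_S-\mathbf 1_{V_c}$. By Lemma 3.1,

$$|H(S)-H(V_c)|=\left|z^\top H\mathbf 1_{V_c}+\tfrac12z^\top Hz\right|\lesssim d_ct_c\sqrt{k_cL/n}+\epsilon_{d_c}\,t(S\triangle V_c).$$

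By (G1), $g(|S|)\asymp g(k_c)$ and $|g(k_c)/g(|S|)-1|\lesssim d_c/k_c$. Using (G2) and (5), we obtain

$$N(S)-N(V_c)\lesssim\nu\,\{t_cd_c+t(S\triangle V_c)\}.$$

Every node of $S\triangle V_c$ is a singleton or belongs to $J$. Each node of $J$ occurs in at most two such symmetric differences.

The unanchored blocks form a packing of $V_0\cup J$, so Lemma 3.3 applies to them. A community without an anchored block is contained in $J$ and satisfies $|N(V_c)|\lesssim\nu\,t(V_c)$. Adding these bounds gives

$$\sum_{S\in\mathcal P}N(S)\le\sum_cN(V_c)+\mathrm{OPT}(V_0)+C\omega\delta\,\mathcal D.$$

Since $v(V_c)=k_ca_c+N(V_c)$, this and (8) yield

$$F(\mathcal P)\le\sum_cv(V_c)+\mathrm{OPT}(V_0)-\big(\kappa/4-C\sqrt\delta\big)\mathcal D.$$

The value $\sum_cv(V_c)+\mathrm{OPT}(V_0)$ is attainable, so every maximizer has $\mathcal D=0$.

Finally, by (5), blocks inside $V_0$ have value $O(\nu)$ per node. In contrast, $v(V_c)/k_c=(1+o(1))a_c$ and $\min_ca_c/\nu\to\infty$. $\blacksquare$

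### A.6 Proof of Theorem 2

We use the following decomposition here and in A.7. For $i\in V_c$ write

$$u_i=\alpha_i\frac{f_c}{\|f_c\|}+\sqrt{1-\alpha_i^2}\;\theta_i.\tag{9}$$

Given $f_c$ and the $\alpha_i$, the $\theta_i$ are independent and uniform on the unit sphere of $f_c^\perp$. The number $\alpha_i$ is the sample correlation of $x_i$ and $f_c$. So (3) shows that w.h.p. $|\alpha_i-\sqrt{\rho_c}|\lesssim\sqrt{L/n}$ for all $i$.

**Case 1: $M$ is bounded.** We show that $V_1$ is worth less than a collection of its own pairs.

In this case $\gamma\le1/2$ and $\rho k^\gamma=o(\sqrt{L/n})$. By Lemma 3.1(c),

$$v(V_1)\lesssim\rho k^{1+\gamma}+k^{\gamma+1/2}/\sqrt n=o\big(k\sqrt{L/n}\big).$$

Join $i,j\in V_1$ if $\langle\theta_i,\theta_j\rangle>\frac14\sqrt{\log k/n}$. Writing a uniform vector as a normalized Gaussian vector shows that the edge probability is at least

$$\mathrm P\{N(0,1)>\tfrac12\sqrt{\log k}\}-e^{-n/C}\ge k^{-1/2}.$$

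Each degree is binomial, so w.h.p. all degrees are within a factor two of their common mean. Every maximal matching then has at least $k/16$ edges.

By (9), each of these edges has

$$\widehat R_{ij}\ge\tfrac18\sqrt{\log k/n}-C(\rho+L/n)\gtrsim\sqrt{L/n}.$$

The matching therefore has value exceeding $v(V_1)$, and $V_1$ is a block of no maximizer.

**Case 2: $M/\sqrt L\to\infty$.** We show that a giant spurious block captures a member of $V_1$.

*Step 1: a lower bound on $\mathrm{OPT}(V_0)$.* Split $V_0$ into fixed halves $U_1$ and $U_2$. Since $w(U_1)$ has mean zero and variance $O(p^2/n)$, we have $\|s(U_1)\|^2\asymp p$ w.h.p. Condition on the vectors in $U_1$, and let $e=s(U_1)/\|s(U_1)\|$.

For $j\in U_2$ put $\tilde u_j=u_j\mathbf 1\{\langle u_j,e\rangle>0\}$. These vectors are independent. They have mean $\mu e$ with $\mu\asymp n^{-1/2}$, and second moment matrix at most $I/n$. By Chebyshev's inequality, w.h.p.

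$$\sum_j\langle\tilde u_j,s(U_1)\rangle\asymp p^{3/2}/\sqrt n.$$

The sum $\sum_{j<j'}\langle\tilde u_j,\tilde u_{j'}\rangle$ has mean of order $p^2/n$ and variance $O(p^3/n^2+p^2/n)=o(p^3/n)$.

Hence, w.h.p., the set $U_1\cup\{j\in U_2:\tilde u_j\ne0\}$ has weight $\gtrsim p^{3/2}/\sqrt n+p^2/n$. Dividing by $g(p)$ gives $\mathrm{OPT}(V_0)\gtrsim pM/\sqrt n$.

*Step 2: a giant block.* Choose an optimal partition of $V_0$, and in it a block $S$ of largest value per node, using only the singleton data. Let $m=|S|$. By Step 1 and Lemma 3.1(a),

$$M\lesssim\sqrt n\,\frac{v(S)}m\lesssim m^{\gamma-1/2}\sqrt{L_m}+\frac{m^\gamma L_m}{\sqrt n}.$$

Put $x=m/p$. The last term is at most $Mx^\gamma\log(3e/x)$. The preceding term is $o(M)$ if $\gamma\le1/2$, and is at most $Mx^{\gamma-1/2}\sqrt{\log(3e/x)}$ otherwise.

Thus $m\asymp p$ and $v(S)/m\asymp M/\sqrt n$. It follows that $\|s(S)\|^2=m+2w(S)\gtrsim p+p^2/n$, and so $\|s(S)\|/g(m+1)\gtrsim M$.

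*Step 3: a profitable move.* Given the singleton data, the numbers $\langle x_i,s(S)\rangle/\|s(S)\|$ for $i\in V_1$ are standard normal with common correlation $\rho\le1/2$. So w.h.p. some $i\in V_1$ has $\langle u_i,s(S)\rangle\gtrsim\|s(S)\|\sqrt{L/n}$. By (G1),

$$v(S\cup\{i\})-v(S)\ge\frac{\langle u_i,s(S)\rangle}{g(m+1)}-\frac{2v(S)}m\gtrsim M\sqrt{L/n}=\nu.$$

By Lemma 3.1(c), the loss from removing $i$ from $V_1$ satisfies

$$v(V_1)-v(V_1\setminus\{i\})^+\le\frac{\sum_{j\in V_1\setminus\{i\}}\widehat R_{ij}}{g(k)}\lesssim\rho k^\gamma+k^{\gamma-1/2}\sqrt{L/n}=o(\nu).$$

Here we used $k^{\gamma-1/2}=o(M)$. This holds for $\gamma\le1/2$ because $M\to\infty$, and for $\gamma>1/2$ because $k=o(p)$.

Therefore $\mathrm{OPT}(V)>\sum_cv(V_c)+\mathrm{OPT}(V_0)$ w.h.p., and the objective fails. $\blacksquare$

### A.7 Proof of Theorem 3

**Part (i).** Let $\eta=C\sqrt{L/n}$ be the bound in Lemma 3.1(b). Then $\eta=o(\rho_c)$ uniformly in $c$.

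*Step 1: contrasts within a community.* We claim that w.h.p., for all $c$ and all unit vectors $z\in\mathbb R^{V_c}$ orthogonal to $\mathbf 1$,

$$\Big\|\sum_iz_iu_i\Big\|^2\le1-\rho_c+o(\rho_c).\tag{10}$$

By (9), for any real $\mu$ the left side is at most

$$\sum_i(\alpha_i-\mu)^2+\max_i(1-\alpha_i^2)\,\|\Theta\|,$$

where $\Theta$ is the Gram matrix of the $\theta_i$. We have $\max_i(1-\alpha_i^2)\le1-\rho_c+C\eta$. Applying (4) to independent vectors in dimension $n-1$ gives $\|\Theta\|\le1+C\sqrt{(k_c+L)/n}$.

For the first term, note that w.h.p. every $\alpha_i$ equals

$$\tilde\alpha_i=\frac{\langle x_i,f_c/\|f_c\|\rangle}{\max(\|x_i\|,\sqrt n/2)}.$$

Given $f_c$, this is a $(2/\sqrt n)$-Lipschitz function of $e_i$. Take $\mu$ to be its conditional mean. Then $\{\sum_i(\tilde\alpha_i-\mu)^2\}^{1/2}$ is $(2/\sqrt n)$-Lipschitz and has mean at most $2\sqrt{k_c/n}$. Its square is therefore $O((k_c+L)/n)=o(\rho_c)$ with probability at least $1-p^{-2}$. A union bound over $c$ proves (10).

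*Step 2: splitting a community loses value.* For $S\subseteq V_c$ of size $m$,

$$\sqrt2\,v(S)=\frac{\|s(S)\|^2}m-1+\rho_c\,\phi(m)+O(\eta),\qquad\phi(m)=\sqrt{m(m-1)}-(m-1).$$

The function $\phi$ is increasing and takes values in $[0,1/2)$.

Let $\mathcal P_c$ partition $V_c$ into $q\ge2$ parts. The matrix

$$\Pi=\sum_{S\in\mathcal P_c}\frac{\mathbf 1_S\mathbf 1_S^\top}{|S|}-\frac{\mathbf 1\mathbf 1^\top}{k_c}$$

is an orthogonal projection of rank $q-1$, with range orthogonal to $\mathbf 1$. By (10),

$$\sum_{S\in\mathcal P_c}\frac{\|s(S)\|^2}{|S|}-\frac{\|s(V_c)\|^2}{k_c}=\mathrm{tr}(\Pi\widehat{\mathbf R}_{V_c})\le(q-1)\big(1-\rho_c+o(\rho_c)\big).$$

Hence $\sqrt2\{F(\mathcal P_c)-v(V_c)\}\le-(q-1)\rho_c(1/2-o(1))$. In particular,

$$F(\mathcal P_c)+2\eta q<v(V_c).\tag{11}$$

*Step 3: mixing does not help.* Take a block $S$ of size $m\ge2$, and write $S_c=S\cap V_c$ and $j_c=|S_c|$. Then

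$$v(S)\le v(S_0)^++\sum_{c\ge1}\frac{w(S_c)+\eta j_c(m-j_c)}{g(m)}.$$

A term with $j_c=1$ is at most $2\eta$. If $j_c\ge2$, then $w(S_c)\ge\frac12\rho_c\binom{j_c}2$ and $g(m)/g(j_c)\ge m/j_c$, so

$$v(S_c)-\frac{w(S_c)}{g(m)}\ge\frac{\rho_c(j_c-1)(m-j_c)}{4g(m)}.$$

Such a term is therefore at most $v(S_c)$, and is strictly smaller if $m>j_c$.

Now sum over the blocks of any partition $\mathcal P$, and apply (11) to every community that $\mathcal P$ splits. This gives $F(\mathcal P)\le\sum_cv(V_c)+\mathrm{OPT}(V_0)$, with strict inequality unless every community is a block.

**Part (ii).** W.h.p. all off-diagonal correlations in $V_1$ are bounded in absolute value by $\eta'=\rho+\eta=o(\sqrt{k/n})$. Detaching one node changes the value of $V_1$ by $O(\eta')$, so we may assume that $k$ is even. Label the nodes $1,\dots,k$.

Let $\delta_r$ be the projection of $u_{2r-1}-u_{2r}$ onto $f_1^\perp$. By (9), $\|\delta_r\|^2\ge2-C\eta'\ge1$ for all $r$, w.h.p.

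Put $A_0=0$ and $A_r=A_{r-1}\pm\delta_r$, choosing each sign so that the cross term is nonnegative. Then $\|A_r\|^2\ge r$, and

$$\|A_{k/2}\|^2\ge k-Ck\eta'+2\sum_{r=2}^{k/2}\sqrt{r-1}\,|\zeta_r|,$$

where $\zeta_r$ is the cosine of the angle between $\delta_r$ and $A_{r-1}$.

Given $f_1$, the $\delta_r$ are independent and rotation invariant in $f_1^\perp$. Thus the $\zeta_r$ are independent copies of one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. W.h.p. a constant fraction of those with $r>k/4$ have $|\zeta_r|\ge1/(2\sqrt n)$. Therefore

$$\|A_{k/2}\|^2-k\gtrsim k^{3/2}/\sqrt n.$$

The chosen signs define a balanced vector $\sigma\in\{\pm1\}^k$, and $A_{k/2}$ is a projection of $\sum_i\sigma_iu_i$. Hence

$$Q:=\sum_{i<j}\sigma_i\sigma_j\widehat R_{ij}\gtrsim k^{3/2}/\sqrt n.$$

The two sign classes $S_+$ and $S_-$ satisfy $w(S_+)+w(S_-)=\{w(V_1)+Q\}/2$. Since $1/(2g(k/2))-1/g(k)=O(k^{-2})$,

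$$v(S_+)+v(S_-)-v(V_1)=\frac Q{2g(k/2)}+O(\eta')\gtrsim\sqrt{k/n}.$$

So $V_1$ is a block of no maximizer. $\blacksquare$

### A.8 Proof of Theorem 4

**Part (i).** Put $h(m)=\binom m2^{1-\lambda}$. A block of size $m\ge4$ and average weight $\bar w>0$ has value $\bar wh(m)$. Splitting off a uniformly random pair gives expected total value $\bar w\{1+h(m-2)\}$. The block therefore cannot occur in a maximizer if $h(m)-h(m-2)<1$.

For $\lambda>1/2$, the function $h$ is concave on $[2,\infty)$ and these differences tend to zero. For $\lambda\ge\log_32>5/8$, they are all at most $h(4)-h(2)\le6^{3/8}-1<1$.

**Part (ii), the algorithm.** We use the simplex matching theorem of Anshelevich and Karagiozova (2011). Consider a hypergraph with edges of sizes two and three and nonnegative rational costs. Suppose that the three pairs inside each 3-edge are edges, with total cost at most twice the cost of the 3-edge. Then a minimum-cost perfect matching, if one exists, can be found in polynomial time.

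Let $\lambda>\log_32$. By (i), it suffices to pack pairs and triples of positive weight. Add $p$ or $p+1$ dummy nodes, trying both choices, and give value zero to every pair containing a dummy. Every packing extends to a perfect matching for one of the two choices.

Give each pair and each positive triple the cost $|S|-v(S)\ge0$. Minimizing cost then maximizes value. For a triple, the required inequality reads

$$6-w(S)\le2\{3-3^{-\lambda}w(S)\},$$

which holds because $3^{-\lambda}\le1/2$. Rounding $3^{-\lambda}$ down to a nonnegative rational within $\varepsilon/p$ preserves this inequality, and lowers the value of any packing by at most $\varepsilon$.

**Part (ii), hardness.** Partition into triangles is NP-complete for $K_4$-free graphs, since the reduction in Garey and Johnson (1979, Theorem 3.7) produces such graphs.

Given such a graph on $p$ nodes, put weight $p^{-3}$ on edges and $-p^{-1}$ on non-edges. With a unit diagonal this matrix is diagonally dominant, so it is a correlation matrix. Every block containing a non-edge has negative weight.

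In units of $p^{-3}$, an edge earns $1/2$ per node, and a triangle earns $3^{-\lambda}>1/2$ per node. A partition into triangles therefore has value $3^{-\lambda}p$, and every other partition falls short by at least $3^{-\lambda}-1/2$. An inverse-polynomial $\varepsilon$ thus decides the instance. $\blacksquare$

### A.9 Proofs of Corollaries 1 and 2

For Corollary 1, we have $b<a'$, so Condition 3.3 holds. At $\lambda^*$ we have $M\asymp1$ and $\tau_{\lambda^*}(k)\asymp\tau^*$. Condition 3.2 holds there because $b(2-a')<a$. Theorems 1 and 2 give the claims about $\lambda^*$.

For any other $\lambda<1/2$,

$$\frac{\tau_\lambda(k)}{\tau^*}\asymp\begin{cases}k^{a'/2-\gamma},&\gamma<a'/2,\\(p/k)^{\gamma-a'/2},&\gamma>a'/2.\end{cases}$$

Both are positive powers of $p$, so Theorem 2 applies. Theorem 3(ii) covers $\lambda=1/2$. For $\lambda>1/2$, we have $w(V_1)\ne0$ almost surely. A block of negative weight is never optimal, and Theorem 4(i) excludes $V_1$ when its weight is positive.

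For Corollary 2, the proofs of Lemmas 3.2 and 3.3 and of Theorem 1 use the penalty only through (G1)–(G3) and the values $g(k_c)$. The function $g_*$ satisfies (G1), as a maximum of two functions with the required ratio bound. It satisfies (G2) with $\nu=\sqrt{L/n}$, because $B_m\lesssim g_*(m)$.

Moreover, $g_*(m)\ge\binom m2^{1/4}$, with equality for $2\le m\le n/L$. So $g_*$ inherits (G3) from the exponent $1/4$. Finally,

$$\frac{\nu t_c}{a_c}\lesssim\frac1{\rho_c}\sqrt{\frac L{nk_c}}+\sqrt{\frac{k_cL}n}\to0$$

uniformly in $c$, and the argument of A.5 applies. $\blacksquare$
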